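\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}
\newcommand{\bff}{\mathbf f}
\newcommand{\bg}{\mathbf g}
\newcommand{\bh}{\mathbf h}
\newcommand{\bM}{\mathbf M}
\newcommand{\oM}{\overline M}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\conv}{\operatorname{conv}}
\title{Deep Regression for Repeated Measurements\\ with Unit-Specific Compositional Structure}
\author{Claude}
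\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the marginal mean of $n$ independent units, each measured $m$ times, when every unit has its own compositional regression function. The mean itself need not be compositional, so existing deep regression bounds do not apply. For compositions of $\beta$-H\"older functions of $t\geq2$ variables with $\beta>t/2$, we show that the integrated squared error can be made of order $n^{-1}+n^{-1/2}m^{-\gamma}$, up to logarithms, where $\gamma=1/2+(2\beta-t)/(4\beta+2t/\beta)$. We also show that no better exponent holds in all input dimensions. Both standard strategies fail to reach this rate. In high dimension, every estimator that pools the observations and every estimator that averages separate fits needs $m$ almost as large as $n$ to attain the rate $n^{-1}$, whereas about $n^{1/(2\gamma)}$ measurements suffice. In addition, we prove an oracle inequality for $n$ jointly trained ReLU networks, show that they are minimax up to logarithms when each unit is itself a network, and construct asymptotically exact $L_2$ confidence sets. The results cover binary, count, and continuous responses and an unknown covariate distribution.
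\end{abstract}

\section{Introduction}

In longitudinal, panel, and functional data, each patient, household, or device has its own relationship between covariates and response. That relationship is observed with noise at finitely many covariate values. The first quantity of interest is usually its average over the population of units.

There are two classical ways to estimate this average. \emph{Presmoothing} fits every unit separately and averages the fits. \emph{Pooling} fits one function to all observations and ignores which unit produced them. \citet{caiyuan2011} assumed that the curve of every unit is smooth, deduced from Jensen's inequality that the mean is equally smooth, and proved that pooling is minimax. They also located the sampling frequency at which the rate becomes $n^{-1}$; see also \citet{zhangwang2016}. In this theory, use of the within-unit dependence can improve constants but not rates \citep{lincarroll2000,wang2003}.

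With many covariates, smoothness alone gives slow rates. Deep networks do much better when the regression function is a composition of functions of few variables \citep{schmidthieber2020,kohlerlanger2021}. \citet{yanyaozhou2025} carried this theory over to repeated continuous measurements, and \citet{li2026} to generalized responses. Both papers use pooling. They obtain the rate $n^{-1}+\phi_{nm}$ up to logarithms, where $\phi_r$ is the compositional rate for $r$ independent observations.

These two papers place the compositional assumption on the marginal mean. The argument of Cai and Yuan cannot justify this, because compositional classes are not convex. If every patient responds to a personal linear index of the covariates, for example, the population mean is generally not a single-index function. A composition describes a mechanism, and mechanisms act within units. It is therefore natural to ask what can be learned when each unit is compositional and nothing more is assumed about the mean.

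We answer this question in the model of \citet{li2026}. Suppose the components are $\beta$-H\"older functions of $t\geq2$ variables, with $\beta\geq1$. If $\beta\leq t/2$, the rate remains $n^{-1}+\phi_{nm}$. If $\beta>t/2$, the best rate that holds in every input dimension is
\begin{equation}\label{eq:main}
 \frac1n+\frac1{\sqrt n\,m^{\gamma}},\qquad
 \gamma=\frac12+\frac{2\beta-t}{4\beta+2t/\beta}\in\Bigl(\frac12,1\Bigr).
\end{equation}
More precisely, \eqref{eq:main} is attained up to logarithms in every dimension $d$, and it is a lower bound up to a factor $n^{-\beta/(d-t)}$. Up to a similar factor, when $m\leq n$ no pooled estimator improves on $(nm)^{-1/2}$ and no presmoothing estimator improves on $m^{-1}$. Thus the unit labels are worth a power of the sample size. Table~\ref{tab:transition} shows the effect on the transition from sparse to dense designs.

\begin{table}[ht]\centering
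\caption{Measurements per unit for the rate $n^{-1}$ when $\beta>t/2$. Logarithms are omitted, and necessity refers to the limit of large $d$.}\label{tab:transition}
\begin{tabular}{lllc}
\toprule
Compositional object & Estimator & $m$ & $\beta=t=2$\\
\midrule
Marginal mean & Pooled network (earlier work) & $n^{t/(2\beta)}$ & $n^{1/2}$\\
Every unit & Any pooled or presmoothing & at least $n$ & $n$\\
Every unit & Jointly trained networks & at most $n^{1/2+t/(4\beta)}$ & $n^{3/4}$\\
Every unit & Best possible & $n^{1/(2\gamma)}$ & $n^{5/7}$\\
\bottomrule
\end{tabular}
\end{table}

A small change to the usual training loss achieves most of the gain. We train one network per unit, apply the pooled loss to their average, and add $n^{-1/2}$ times the loss of each network on its own unit. For an arbitrary function class, the error of the average is bounded by $n^{-1}$ plus $n^{-1/2}$ times the usual single-unit risk bound. This is sharp up to logarithms for classes of sparse networks. The exponent $\gamma$ requires a second construction, which exploits the fact that most parameters of a smooth composition enter almost linearly.

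Several ingredients have precedents. The rate $(nm)^{-1/2}$ is the convex aggregation rate \citep{tsybakov2003}, and \citet{hayakawasuzuki2020} used convex hulls to separate linear estimators from deep networks. Our bound for pooling also covers nonlinear estimators, and the pooled sample is dependent. Losses that combine the error of an ensemble with those of its members go back to \citet{liuyao1999}, where all members share one data set. \citet{collierdalalyan2017} estimate a sum of Gaussian mean vectors under the different assumption that most of them vanish. Technical tools are credited where they are used.

Section~\ref{sec:model} states the model and Section~\ref{sec:estimation} defines the jointly trained networks. Section~\ref{sec:risk} contains the upper and lower bounds. Section~\ref{sec:inference} treats inference. All proofs are in the appendix.

\paragraph{Notation.}
Throughout, $n\geq2$, $m\geq1$, and $N=nm$. The norm and inner product of $L_2(P_X)$ are $\norm{\cdot}$ and $\ip{\cdot}{\cdot}$, and $\norm{\cdot}_\infty$ is the supremum norm. The positive constants $c$ and $C$, and those implicit in $\lesssim$ and $\asymp$, may depend on $d$ and on the fixed parameters of the model and function class. They do not depend on $n$, $m$, $P_X$, or the law of the unit-specific function.

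\section{Model and marginal target}\label{sec:model}
\subsection{Observations and within-unit dependence}
We use the balanced design of \citet{li2026}. Let $M_1,\ldots,M_n$ be independent copies of a jointly measurable random function $M$ on $[0,1]^d$. Given $\bM=(M_1,\ldots,M_n)$, the pairs $(X_{ij},Y_{ij})$, $i\leq n$, $j\leq m$, are independent, with
\[
 X_{ij}\sim P_X,\qquad Y_{ij}\mid X_{ij}=x\ \sim\ Q_{M_i,x},\qquad \int y\,dQ_{M_i,x}(y)=M_i(x).
\]
The record of unit $i$ is $\cO_i=\{(X_{ij},Y_{ij}):j\leq m\}$. The law of $M$, the distribution $P_X$, and the kernel $Q$ are unknown.

\subsection{Marginal mean and loss}
The target is $\mu_0=\E M$. With $\oM=n^{-1}\sum_iM_i$ and $\tau^2=\E\norm{M-\mu_0}^2$, every estimator satisfies
\begin{equation}\label{eq:split}
 \E\norm{\widetilde\mu-\mu_0}^2\leq2\tau^2/n+2\E\norm{\widetilde\mu-\oM}^2 .
\end{equation}
Let $b$ be a known twice continuously differentiable function with $0<\kappa_-\leq b''\leq\kappa_+$ on $[-F,F]$. Put $I=b'([-F,F])$ and $\eta=(b')^{-1}$. Averaging takes place on the mean scale, so we write the generalized regression loss as
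\[
 \ell(y,u)=b\{\eta(u)\}-y\eta(u),\qquad u\in I.
\]
This includes the logistic, Poisson, and squared-error losses.

\subsection{Regularity conditions and compositional classes}
The following assumption is in force throughout. Its moment condition holds for Bernoulli, Poisson, and fixed-variance Gaussian responses with means in $I$.

\begin{assumption}\label{ass:model}
The function $M$ takes values in $I$, and $\E\{\exp(|Y_{ij}|/K_Y)\mid M_i,X_{ij}\}\leq2$ for a constant $K_Y$.
\end{assumption}

Let $\cH^\beta_t(R)$ consist of the functions of $t$ variables whose partial derivatives of order at most $k=\lceil\beta\rceil-1$ are bounded by $R$, and whose derivatives of order $k$ are $(\beta-k)$-H\"older with constant $R$. Fix compact rectangles $D_0=[0,1]^d,D_1,\ldots,D_q$ and $D_{q+1}=I$. The \emph{compositional class} $\cG$ consists of all functions
\[
 f=g_q\circ\cdots\circ g_0,\qquad g_u:D_u\to D_{u+1},
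\]
such that each coordinate of $g_u$ depends on at most $t_u$ inputs and lies in $\cH^{\beta_u}_{t_u}(R)$. Define
\[
 p=\max_u\frac{t_u}{\beta_u\prod_{v>u}\min(\beta_v,1)},\qquad \phi_r=r^{-2/(2+p)}.
\]
This is the rate of \citet{schmidthieber2020}. We say that $\cG$ has \emph{type $(\beta,t)$} if $\beta_u=\beta\geq1$ and $t_u=t$ for all $u$. In that case $p=t/\beta$.

Our structural assumption is that $M\in\cG$ almost surely. Every component, and the set of inputs it reads, may differ between units. This assumption neither implies nor follows from $\mu_0\in\cG$.

\section{Network estimator}\label{sec:estimation}
\subsection{The network classes}
Let $\cN(L,s,B)$ be the set of ReLU networks on $[0,1]^d$ with at most $L$ hidden layers and at most $s$ nonzero parameters, each bounded by $B$ in absolute value. Fix a sufficiently large constant $A$. We use two classes.

The class $\cN_s$ is $\cN(A\log N,s,4)$ with output clipped to $I$. The \emph{multiresolution class} $\cF_N$ consists of the sums $h_1+\cdots+h_{j_N}$ clipped to $I$. Here $j_N=\lceil\log_2(N\phi_N)\rceil$, and $h_j$ is a member of $\cN(Aj,Aj2^j,A)$ clipped to $[-A2^{-j/p},A2^{-j/p}]$. Larger subnetworks are thus allowed only smaller corrections.

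\subsection{Joint empirical risk minimization}
Let $\cF$ be a class of measurable $I$-valued functions that is totally bounded in the supremum norm. For $\bff=(f_1,\ldots,f_n)$ put $\overline f=n^{-1}\sum_if_i$ and
\begin{equation}\label{eq:loss}
 \widehat L(\bff)=\frac1N\sum_{i,j}\Bigl[\ell\{Y_{ij},\overline f(X_{ij})\}+\frac1{\sqrt n}\,\ell\{Y_{ij},f_i(X_{ij})\}\Bigr].
\end{equation}
Let $\widehat\bff\in\cF^n$ be measurable and satisfy $\widehat L(\widehat\bff)\leq\inf_{\cF^n}\widehat L+\Delta$, where $\Delta\geq0$ is the optimization error. The estimator is $\widehat\mu=n^{-1}\sum_i\widehat f_i$. The first term of \eqref{eq:loss} alone gives a pooled estimator, and the second alone gives presmoothing.

\subsection{Class complexity}
Let $H(\varepsilon)$ be the logarithm of the $\varepsilon$-covering number of $\cF$ in the supremum norm. Define
\[
 \Psi_m(\cF)=\inf_{\delta>0}\Bigl\{\delta^2+\frac{H(\delta)}m+\frac1{\sqrt m}\int_0^\delta\sqrt{H(\varepsilon)}\,d\varepsilon\Bigr\}.
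\]
This is the usual entropy bound for fitting $\cF$ to one unit.

\section{Estimation bounds}\label{sec:risk}
\subsection{Oracle inequality}
\begin{theorem}[Joint oracle inequality]\label{thm:oracle}
With a constant that does not depend on $\cF$,
\begin{equation}\label{eq:oracle}
 \E\Bigl[\norm{\widehat\mu-\oM}^2+\frac1{\sqrt n}\cdot\frac1n\sum_i\norm{\widehat f_i-M_i}^2\Bigr]
 \leq C\Bigl[\E\inf_{g\in\cF}\norm{g-M}^2+\frac{\Psi_m(\cF)}{\sqrt n}+\E\Delta\Bigr].
\end{equation}
\end{theorem}

The approximation term involves only the individual functions. The class $\cF$ need not contain anything close to $\mu_0$.

\subsection{ReLU rates}
\begin{corollary}[Network rates]\label{cor:rates}
\textup{(a)} If $M\in\cN_s$ almost surely, $1\leq s\leq N$, and $\cF=\cN_s$, then the right side of \eqref{eq:oracle} is at most
\[
 C\Bigl\{\frac{s\log^2N}{m\sqrt n}+\E\Delta\Bigr\}.
\]
\textup{(b)} If $M\in\cG$ almost surely and $\cF=\cF_N$, then it is at most
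\[
 C\Bigl\{\Bigl(\frac{\phi_m}{\sqrt n}+\phi_N\Bigr)\log^3N+\E\Delta\Bigr\}.
\]
By \eqref{eq:split}, the same bounds plus $2\tau^2/n$ hold for $\E\norm{\widehat\mu-\mu_0}^2$.
\end{corollary}

Since $\phi_N=\phi_mn^{-2/(2+p)}$, part (b) has two regimes. If $p\geq2$, the rate is $n^{-1}+\phi_N$, exactly as if the marginal mean were compositional. For type $(\beta,t)$ this matches, up to logarithms, the lower bound for $t$-variate H\"older functions \citep[Theorem 4.5]{li2026}. If $p<2$, the term $\phi_m/\sqrt n$ is the larger one. We now determine the best exponent in this second regime.

\subsection{The sharp rate for smooth compositions}
\begin{theorem}[Upper bound]\label{thm:sharp}
Let $\cG$ have type $(\beta,t)$ with $t\geq2$ and $\beta>t/2$, and define $\gamma$ by \eqref{eq:main}. There is an estimator $\check\mu$, whose construction uses only $\cG$ and $K_Y$, such that whenever $M\in\cG$ almost surely,
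\[
 \E\norm{\check\mu-\oM}^2\leq C\Bigl\{\frac{\log^3N}{\sqrt n\,m^\gamma}+\frac1{nm^{2\gamma-1}}\Bigr\},
 \qquad
 \E\norm{\check\mu-\mu_0}^2\leq C\Bigl\{\frac1n+\frac{\log^3N}{\sqrt n\,m^\gamma}\Bigr\}.
\]
\end{theorem}

The exponent $\gamma$ is strictly larger than the single-unit exponent $2\beta/(2\beta+t)$. Informally, it arises as follows. At accuracy $a$, a composition has about $D=a^{-t/\beta}$ parameters. Its outer function varies on the scale $a^{1/\beta}$, so the inner functions must be located only to that accuracy. This involves $H=a^{-t/\beta^2}$ parameters, which one unit can resolve when $ma^2\gtrsim H$. Features of smaller amplitude must be recovered from the combined sample, at a cost of $a\sqrt{D/N}$ in squared error. Solving $ma^2=H$ gives \eqref{eq:main}.

The estimator $\check\mu$ uses half of each unit to form a list of fits, one of which is almost unbiased. It then uses the other halves together to select one fit per unit. The selection is an exhaustive search and is not meant as a practical algorithm.

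\subsection{Lower bounds}
In this subsection $P_X$ is uniform and the responses are Bernoulli, Poisson, or unit-variance Gaussian. Put $\mu_\circ=b'(0)$, which equals $1/2$, $1$, or $0$, respectively. For a function class $\mathcal C$, let $\mathfrak R(\widetilde\mu,\mathcal C)$ be the supremum of $\E\norm{\widetilde\mu-\mu_0}^2$ over all laws of $M$ on $\mathcal C$.

For $d>t\geq2$, let $\cG_d^\circ$ consist of the functions
\begin{equation}\label{eq:subclass}
 f(x)=g\Bigl(x_1,\ldots,x_{t-1},\ x_t+\sum_{r=1}^{d-t}x_{t+r}\,v_r(x_1,\ldots,x_t)\Bigr),
\end{equation}
where $g:\RR^t\to I$ and $g-\mu_\circ,v_1,\ldots,v_{d-t}\in\cH^\beta_t(1)$. Products and sums of two variables are smooth. Hence $\cG_d^\circ$ is contained in a class of type $(\beta,t)$, and Theorem~\ref{thm:sharp} applies to it.

\begin{theorem}[Minimax lower bounds]\label{thm:lower}
\textup{(a)} If $d>t\geq2$ and $\beta>t/2$, then for all $n$ and $m$,
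\[
 \inf_{\widetilde\mu}\mathfrak R(\widetilde\mu,\cG_d^\circ)\geq c\Bigl\{\frac1n+\frac{n^{-\beta/(d-t)}}{\sqrt n\,m^\gamma}\Bigr\}.
\]
\textup{(b)} If $d\geq3$ and $A\log N\leq s\leq m$, then
\[
 \inf_{\widetilde\mu}\mathfrak R(\widetilde\mu,\cN_s)\geq c\Bigl\{\frac1n+\frac{s}{m\sqrt n\,\log N}\Bigr\}.
\]
\end{theorem}

Suppose $m\asymp n^\zeta$ with $\zeta\geq0$. By Theorems~\ref{thm:sharp} and \ref{thm:lower}(a), the largest exponent of $n^{-1}$ that is attainable for all classes of type $(\beta,t)$ is exactly $\min(1,1/2+\gamma\zeta)$. For $\cG_d^\circ$ with a fixed $d$, we determine the exponent only to within $\beta/(d-t)$. For $\cN_s$ there is no such gap, and joint training is minimax up to logarithms in every dimension $d\geq3$.

Call an estimator \emph{pooled} if it depends on the data only through the unordered collection of the $N$ pairs $(X_{ij},Y_{ij})$. This includes minimization of the pooled loss over any class and with any penalty. Call it a \emph{presmoothing} estimator if it equals $n^{-1}\sum_iT(\cO_i)$ for an $L_2$-valued rule $T$. The rule may depend on $n$, $m$, and the class, so undersmoothing and bias correction within units are allowed.

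\begin{theorem}[Pooling and presmoothing]\label{thm:standard}
Let $m\leq n$. Take $(\mathcal C,\epsilon_n)=(\cG_d^\circ,n^{-2\beta/(d-t)})$ or $(\cN_s,1)$, under the respective conditions of Theorem~\ref{thm:lower}. Then
\[
 \mathfrak R(\widetilde\mu,\mathcal C)\geq
 \begin{cases}
 c\,\epsilon_n(nm)^{-1/2}&\text{for every pooled estimator,}\\
 c\,\epsilon_nm^{-1}&\text{for every presmoothing estimator.}
 \end{cases}
\]
\end{theorem}

\section{Inference for the marginal mean}\label{sec:inference}
The inference results of \citet{mengli2025} and \citet{li2026} impose a condition on the bias of the network. The jackknife theorem of the latter also assumes asymptotic linearity. In our setting both properties follow from the risk bounds once the design is dense enough. The conclusions hold in $L_2(P_X)$, and we make no claim at a fixed covariate value.

Let $\widehat\bff$ be the estimator of Corollary~\ref{cor:rates}(b), with $\E\Delta\lesssim\phi_m/\sqrt n+\phi_N$. Draw independent standard normal variables $\xi_1,\ldots,\xi_n$ and put $G_n^*=n^{-1/2}\sum_i\xi_i(\widehat f_i-\widehat\mu)$. For $\alpha\in(0,1)$, let $\widehat z$ be the $(1-\alpha)$-quantile of $\norm{G_n^*}$ given the data. No network is refitted.

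\begin{theorem}[Confidence sets]\label{thm:clt}
Fix $P_X$ and a law of $M$ on $\cG$ with $\tau>0$, and let $n\to\infty$. Suppose that either
\begin{enumerate}
\item[\textup{(a)}] $\widetilde\mu=\widehat\mu$ and $(\sqrt n\,\phi_m+n\phi_N)\log^3N\to0$; or
\item[\textup{(b)}] $\cG$ is as in Theorem~\ref{thm:sharp}, $\widetilde\mu=\check\mu$, and $\sqrt n\,m^{-\gamma}\log^3N\to0$.
\end{enumerate}
Then, in $L_2(P_X)$,
\[
 \sqrt n(\widetilde\mu-\mu_0)=\frac1{\sqrt n}\sum_i(M_i-\mu_0)+o_p(1)\ \Longrightarrow\ G,
\]
where $G$ is centered Gaussian with the covariance of $M$. Moreover, $\PP(\sqrt n\norm{\widetilde\mu-\mu_0}\leq\widehat z)\to1-\alpha$.
\end{theorem}

The limit is the one that would be obtained by observing $M_1,\ldots,M_n$ without error. By Theorem~\ref{thm:lower}(a), the exponent in condition (b) cannot be improved uniformly in $d$.

\appendix
\section*{Appendix}
\section{Offset process and oracle inequality}
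We use an offset Rademacher process, as in \citet{liang2015}. The $\sigma_k$ are independent random signs, independent of everything else.

\begin{lemma}[Offset bound]\label{lem:offset}
Let $(X_k,W_k)$, $k\leq r$, be independent, with $X_k\sim P_X$ and $\E(e^{c|W_k|}\mid X_k)\leq C$. For $g\in\cF$, $0<\lambda\leq1$, and $\delta>0$,
\[
 \E\sup_{f\in\cF}\Bigl[\frac1r\sum_k\sigma_kW_k(f-g)(X_k)-\lambda\norm{f-g}^2\Bigr]
 \lesssim\lambda\delta^2+\frac{H(\delta)}{\lambda r}+\frac1{\sqrt r}\int_0^\delta\sqrt{H(\varepsilon)}\,d\varepsilon .
\]
\end{lemma}
\begin{proof}
Let $\pi_jf$ be a nearest point to $f$ in a minimal $2^{-j}\delta$-net. For $j\geq1$ there are at most $\exp\{2H(2^{-j}\delta)\}$ differences $\pi_jf-\pi_{j-1}f$, each bounded by $3\cdot2^{-j}\delta$. Condition on the $(X_k,W_k)$, apply the sub-Gaussian maximal inequality, and sum over $j$. Since $\E W_k^2\leq C$, the contribution of $f-\pi_0f$ is bounded by the integral term.

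Put $h=\pi_0f-g$. Then $\norm{f-g}^2\geq\norm h^2/2-\delta^2$. Since $h$ is bounded, $\E\cosh\{zW_kh(X_k)\}\leq1+Cz^2\norm h^2$ for $0\leq z\leq c$. Taking $z$ to be a small multiple of $\lambda$ gives
\[
 \E\exp\Bigl[z\Bigl\{\sum_k\sigma_kW_kh(X_k)-r\lambda\norm h^2/2\Bigr\}\Bigr]\leq1 .
\]
By Jensen's inequality, the expected maximum of the expression in braces over the $e^{H(\delta)}$ choices of $h$ is at most $H(\delta)/z$. Division by $r$ completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:oracle}}
Condition on $\bM$ throughout, and define
\[
 \rho^2(\bff)=\norm{\overline f-\oM}^2+n^{-3/2}\sum_i\norm{f_i-M_i}^2 .
\]
The loss is affine in $y$, so
\[
 L(\bff):=\E\widehat L(\bff)=\int\ell(\oM,\overline f)\,dP_X+n^{-3/2}\sum_i\int\ell(M_i,f_i)\,dP_X .
\]
Also $\partial_u\ell(y,u)=(u-y)\eta'(u)$, with $1/\kappa_+\leq\eta'\leq1/\kappa_-$. It follows that
\begin{equation}\label{eq:curv}
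 \rho^2(\bff)/(2\kappa_+)\leq L(\bff)-L(\bM)\leq\rho^2(\bff)/(2\kappa_-),
\end{equation}
and that $\ell(y,\cdot)$ is Lipschitz on $I$ with constant $W(y)=C(1+|y|)$.

Fix $\bg\in\cF^n$ and $\lambda_0=\min\{1,1/(16\kappa_+)\}$. Put
\[
 \Omega(\bff)=\lambda_0n^{-3/2}\sum_i\norm{f_i-g_i}^2\leq2\lambda_0\{\rho^2(\bff)+\rho^2(\bg)\}.
\]
Write $(L-\widehat L)(\bff)-(L-\widehat L)(\bg)=Z_1(\bff)+Z_2(\bff)$, according to the two terms of \eqref{eq:loss}. Let $S_a=\sup_{\cF^n}(Z_a-\Omega)$ for $a=1,2$. The definition of $\widehat\bff$ gives
\[
 L(\widehat\bff)-L(\bg)\leq2\Omega(\widehat\bff)+S_1+S_2+\Delta .
\]
By \eqref{eq:curv} and the choice of $\lambda_0$,
\begin{equation}\label{eq:basic}
 \rho^2(\widehat\bff)\lesssim\rho^2(\bg)+S_1+S_2+\Delta .
\end{equation}

We use the following contraction inequality \citep[Lemma 5]{meirzhang2003}. If $|\varphi_k(\bff)-\varphi_k(\bff')|\leq|\psi_k(\bff)-\psi_k(\bff')|$ for all $k,\bff,\bff'$, then for any function $\Omega$,
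\[
 \E\sup\Bigl(\sum_k\sigma_k\varphi_k-\Omega\Bigr)\leq\E\sup\Bigl(\sum_k\sigma_k\psi_k-\Omega\Bigr).
\]
Index all observations by $k\leq N$. They are conditionally independent, so symmetrization and contraction give
\begin{align*}
 \E S_1&\leq\E\sup_{\bff}\Bigl[\frac2N\sum_k\sigma_kW(Y_k)(\overline f-\overline g)(X_k)-\Omega(\bff)\Bigr]\\
 &=\frac1n\sum_i\E\sup_{f\in\cF}\Bigl[\frac2N\sum_k\sigma_kW(Y_k)(f-g_i)(X_k)-\frac{\lambda_0}{\sqrt n}\norm{f-g_i}^2\Bigr].
\end{align*}
The supremum has separated over units, and each term involves all $N$ observations. Lemma~\ref{lem:offset} with $r=N$ and $\lambda=\lambda_0/\sqrt n$ yields $\E S_1\lesssim\Psi_m(\cF)/\sqrt n$.

The quantity $S_2$ is $n^{-1/2}$ times an average of $n$ single-unit suprema. The same steps with $r=m$ and $\lambda=\lambda_0$ give $\E S_2\lesssim\Psi_m(\cF)/\sqrt n$. Finally, $\rho^2(\bg)\leq2n^{-1}\sum_i\norm{g_i-M_i}^2$. Take conditional expectations in \eqref{eq:basic}, take the infimum over $\bg$, and average over $\bM$. \qed

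\section{Network entropy and approximation}
We need two known facts. First, for $0<\varepsilon\leq1$ and $L,s,B\geq1$, the entropy of $\cN(L,s,B)$ is at most $CsL\log(CBsL/\varepsilon)$. Second, for each $j\geq1$, every $f\in\cG$ is within $C2^{-j/p}$ in the supremum norm of some $\widetilde f_j\in\cN(Cj,Cj2^j,C)$. These follow from Lemma 5, Theorem 5, and Lemma 3 of \citet{schmidthieber2020}. The appendix of \citet{li2026} derives both with a general parameter bound.

\subsection{Proof of Corollary~\ref{cor:rates}}
For (a), the approximation term vanishes and $H(\varepsilon)\lesssim s\log N\log(N/\varepsilon)$. Take $\delta=1/N$.

For (b), put $\widetilde f_0=0$. For large $A$, the difference $h_j=\widetilde f_j-\widetilde f_{j-1}$ satisfies the constraints in the definition of $\cF_N$. Hence the approximation term is at most $C2^{-2j_N/p}\lesssim\phi_N$.

To cover $\cF_N$, discard the levels with $2^j>C\varepsilon^{-p}$. Their total amplitude is at most $\varepsilon/4$. Cover each remaining level at resolution $\varepsilon/(4j_N)$. This gives
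\[
 H(\varepsilon)\lesssim\min(\varepsilon^{-p},N\phi_N)\log^2N\,\log(N/\varepsilon),\qquad0<\varepsilon\leq1 .
\]
Take $\delta=\sqrt{\phi_m}$, so that $\delta^2+H(\delta)/m\lesssim\phi_m\log^3N$. At $\varepsilon=\sqrt{\phi_r}$ we have $\varepsilon^{1-p/2}=\sqrt r\,\phi_r$. Splitting the integral at $\sqrt{\phi_N}$ therefore gives
\[
 \int_0^\delta\sqrt{H(\varepsilon)}\,d\varepsilon\lesssim(\sqrt m\,\phi_m+\sqrt N\phi_N)\log^{5/2}N .
\]
Substitution into $\Psi_m(\cF_N)/\sqrt n$ proves the claim. \qed

\section{The sharp upper bound}
\subsection{Partial linearization of a composition}
The first lemma says that a coarse description of a composition places its fine increments close to a linear space. The telescoping argument is in the spirit of paralinearization \citep{bony1981}.

\begin{lemma}\label{lem:linear}
Let $\cG$ have type $(\beta,t)$ with $\beta>1$. One can attach to each $f\in\cG$ labels $\theta_j(f)$ and functions $f^{[j]}$, $j\geq0$, with the following properties.
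\begin{enumerate}
\item[\textup{(a)}] The label $\theta_j$ takes at most $\exp(C2^{tj})$ values. It determines $f^{[j]}$ and all earlier labels.
\item[\textup{(b)}] $\norm{f-f^{[j]}}_\infty\leq C2^{-\beta j}$.
\item[\textup{(c)}] For $l<j$, there is a linear space $W_{l,j}(f)$ of dimension at most $C2^{tj}$, determined by $\theta_l(f)$, such that
\[
 \inf_{w\in W_{l,j}(f)}\norm{f^{[j]}-f^{[j-1]}-w}_\infty\leq C2^{j-\beta(j+l)} .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Fix one representation of each $f$. Extend every scalar component $g$ to a periodic function of its at most $t$ variables, with a fixed period and in a fixed H\"older ball. This ball has a $2^{-\beta j}$-net of cardinality at most $\exp(C2^{tj})$ \citep[Theorem 2.7.1]{vdvw1996}.

Let $g^{[j]}$ be the tensor-product de la Vall\'ee Poussin mean of a net point nearest to $g$, of degree at most $2^{j+1}$ in each variable. These means are uniformly bounded operators, commute with differentiation, and reproduce trigonometric polynomials of degree $2^j$. Jackson's inequality \citep{devore1993} therefore gives
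\[
 \norm{g-g^{[j]}}_\infty\leq C2^{-\beta j},\qquad\norm{\nabla g^{[j]}}_\infty\leq C .
\]
For a list $\bg$ of periodic components, let $\Phi(\bg)$ be their composition and $\norm\bg_\infty$ their largest supremum norm. Put $f^{[j]}=\Phi(\bg^{[j]})$. Let $\theta_j$ record $\bg^{[0]},\ldots,\bg^{[j]}$ and the inputs read by each component. Then (a) holds, and (b) follows because all components are uniformly Lipschitz.

Now let $\bg,\bh,\bh'$ be lists of trigonometric polynomials of degree at most $2^{j+1}$, with the gradients of $\bg$ bounded by $C$. Let $z_u$ be the input to layer $u$. Write $\partial$ and $\partial'$ for derivatives with respect to $\bg$ in the directions $\bh$ and $\bh'$. These vanish on $z_0$. With all functions evaluated at $z_u$,
\begin{align*}
 \partial z_{u+1}&=h_u+\nabla g_u\,\partial z_u,\\
 \partial\partial'z_{u+1}&=\nabla h_u\,\partial'z_u+\nabla h'_u\,\partial z_u+\nabla^2g_u[\partial z_u,\partial'z_u]+\nabla g_u\,\partial\partial'z_u .
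\end{align*}
The first recursion gives $|\partial z_u|\leq C\norm\bh_\infty$. Bernstein's inequality for trigonometric polynomials gives $\norm{\nabla h_u}_\infty\leq C2^j\norm\bh_\infty$ and $\norm{\nabla^2g_u}_\infty\leq C2^j$. The second recursion then yields
\begin{equation}\label{eq:second}
 \norm{D^2\Phi(\bg)[\bh,\bh']}_\infty\leq C2^j\norm\bh_\infty\norm{\bh'}_\infty .
\end{equation}
Let $W_{l,j}(f)$ be the image, under the linear map $D\Phi(\bg^{[l]})$, of all lists of degree at most $2^{j+1}$. With $\bh=\bg^{[j]}-\bg^{[j-1]}$,
\[
 f^{[j]}-f^{[j-1]}-D\Phi(\bg^{[l]})[\bh]=\int_0^1\{D\Phi(\bg^{[j-1]}+y\bh)-D\Phi(\bg^{[l]})\}[\bh]\,dy .
\]
The two base points are within $C2^{-\beta l}$ of each other, and gradients stay bounded on the segment between them. Since $\norm\bh_\infty\leq C2^{-\beta j}$, \eqref{eq:second} proves (c).
\end{proof}

\subsection{Sampling from the observed design}
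Since $P_X$ is unknown, we work with the empirical distribution of the covariates. Given that distribution, the covariates are in uniformly random order.

\begin{lemma}\label{lem:sampling}
Let $\nu$ be the empirical measure of fixed points $x_1,\ldots,x_{r'}$, and let $\pi$ be a uniform random permutation. For $k\leq r\leq r'$, put $X_k=x_{\pi(k)}$. Given $\pi$, let the $Y_k$ be independent. Suppose that the law of $Y_k$ depends only on $(k,X_k)$, with mean $u_k(X_k)$ and second moment at most $C$. Put $\overline u=r^{-1}\sum_ku_k$, and let $H\geq1$.
\begin{enumerate}
\item[\textup{(a)}] If $Z_k=z_k(X_k,Y_k)$ take values in a Hilbert space with norm $|\cdot|$, then
\[
 \E\Bigl|\sum_k(Z_k-\E Z_k)\Bigr|^2\leq2\sum_k\E|Z_k|^2 .
\]
\item[\textup{(b)}] Let $\Lambda_H(h)$ be the average of the variables $Y_kh(X_k)$, each clipped at $\pm\norm h_\nu\sqrt{r/H}$. For any fixed set of at most $e^H$ functions, let $\xi$ be the smallest number such that $|\Lambda_H(h)-\ip h{\overline u}_\nu|\leq\xi\norm h_\nu$ on this set. Then
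\[
 \PP\{\xi>(CH+x)/\sqrt{rH}\}\leq2e^{-x}\quad(x>0),\qquad\E\xi^2\leq CH/r .
\]
\item[\textup{(c)}] Let $Q$ be an orthogonal projection in $L_2(\nu)$, and let $\mathcal A$ be a set of at most $e^H$ elements of its range. There is an estimator $\widehat u\in\mathcal A$ such that
\[
 \E\norm{\widehat u-Q\overline u}_\nu^2\lesssim\min_{u\in\mathcal A}\norm{u-Q\overline u}_\nu^2+H/r .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Put $w_k(x)=\E(Z_k\mid X_k=x)-\E Z_k$. For $k\neq k'$, the expected inner product of the centered variables is $-(r'-1)^{-1}\int\ip{w_k}{w_{k'}}\,d\nu$. Its absolute value is at most $(\E|Z_k|^2+\E|Z_{k'}|^2)/\{2(r'-1)\}$. Sum over ordered pairs.

(b) The permanent inequality of \citet{carlen2006} states that
\[
 \E\prod_k\varphi_k\{\pi(k)\}\leq\prod_k\bigl[\E\varphi_k\{\pi(k)\}^2\bigr]^{1/2}
\]
for nonnegative functions $\varphi_k$. By homogeneity assume $\norm h_\nu=1$. Put $T=\sqrt{r/H}$, and let $Z_k$ be the clipped variable minus its mean. Then $|Z_k|\leq2T$ and $\E Z_k^2\leq C$. Conditioning on $\pi$, the permanent inequality, and Jensen's inequality give
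\[
 \E e^{\pm\sum_kZ_k/T}\leq\prod_k(\E e^{\pm2Z_k/T})^{1/2}\leq e^{Cr/T^2}=e^{CH}.
\]
Clipping changes each mean by at most $C/T=CH/\sqrt{rH}$. Markov's inequality and a union bound give the tail bound. Integration gives the moment bound.

(c) Let $\widehat u$ minimize over $u\in\mathcal A$ the maximum of $|\Lambda_{2H}(h)-\ip hu_\nu|/\norm h_\nu$ over nonzero $h\in\mathcal A-\mathcal A$. For such $h$, we have $\ip h{\overline u}_\nu=\ip h{Q\overline u}_\nu$. At a point $u^*\in\mathcal A$ nearest to $Q\overline u$, the criterion is therefore at most $\xi+\norm{u^*-Q\overline u}_\nu$. Testing with $h=\widehat u-u^*$ shows that $\norm{\widehat u-u^*}_\nu$ is at most twice this number. Now apply (b).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}
For $m=1$ the result follows from Corollary~\ref{cor:rates}(b). Otherwise we may assume that $m$ is even, by discarding one measurement per unit. Split every unit into two halves.

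Let $\nu_0$ be the empirical measure of all $N$ covariates, and $\nu_1$ that of the $N/2$ covariates in the second halves. Write $\norm\cdot_0$ and $\norm\cdot_1$ for the corresponding $L_2$ norms. Then $\norm\cdot_1^2\leq2\norm\cdot_0^2$. We condition on $\bM$ throughout. Set
\[
 l=\Bigl\lceil\frac{\log_2m}{2\beta^2+t}\Bigr\rceil,\qquad S=\lceil(\beta-1)l/2\rceil,\qquad k=l+2S,\qquad a=2^{-\beta k}.
\]
Then $\beta l\leq k\leq\beta l+2$, and direct calculation gives
\begin{equation}\label{eq:scales}
 a^2\asymp2^{tl}/m,\qquad a2^{tk/2}\asymp m^{1/2-\gamma},\qquad2^{tk}\lesssim m^{2-2\gamma}.
\end{equation}

\paragraph{Step 1: a list of fits for each unit.}
Fix a unit $i$ and a candidate $f\in\cG$. For $0\leq s\leq S$, define the subspace
\[
 V_s=\sum_{s'=1}^sW_{l+s'-1,\,k+1-s'}(f)\subset L_2(\nu_0),\qquad V_0=\{0\}.
\]
Let $P_s$ be the orthogonal projection on $V_s$, and $Q_s$ the projection on its orthogonal complement. For $1\leq s\leq S$,
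\[
 \dim V_s-\dim V_{s-1}\lesssim2^{t(k-s)},\qquad\dim V_S\lesssim2^{tk}.
\]
The two indices of each summand of $V_s$ add up to $k+l$, and $2^{k-\beta(k+l)}\leq4a$. Lemma~\ref{lem:linear} therefore gives
\begin{equation}\label{eq:residual}
 \norm{Q_s(f^{[j]}-f^{[j-1]})}_0\lesssim2^{-\beta\max(j,k)}\quad(j>k-s),\qquad
 \norm{Q_s(f-f^{[k-s]})}_0\lesssim(s+1)a .
\end{equation}

From the first half of unit $i$, form
\[
 \widehat P_s=\sum_e\Bigl\{\frac2m\sum_{j\leq m/2}Y_{ij}e(X_{ij})\Bigr\}e,
\]
where $e$ runs over an orthonormal basis of $V_s$. From the same data, let $\widehat u_s$ be the estimator of Lemma~\ref{lem:sampling}(c) for $Q_s$ and the set $\{Q_sg^{[k-s]}:g\in\cG\}$. This set has at most $\exp(C2^{t(k-s)})$ elements. With $\bar s=S+1+\lceil\log_2N\rceil$, define
\[
 T_{i,s}(f)=
 \begin{cases}
 \widehat P_s+\widehat u_s,&0\leq s\leq S,\\
 \widehat P_S+Q_Sf^{[l+s-1]},&S<s\leq\bar s,
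 \end{cases}
 \qquad h_{i,s}(f)=T_{i,s}(f)-T_{i,s-1}(f).
\]
The fit $T_{i,0}$ does not depend on $f$. For $s\geq1$, the increment $h_{i,s}(f)$ depends on $f$ only through $\theta_{l+s-1}(f)$. For $\bff\in\cG^n$, put $\overline T(\bff)=n^{-1}\sum_iT_{i,\bar s}(f_i)$.

\paragraph{Step 2: the fits indexed by the true functions.}
Condition also on $\nu_0$, and take $f=M_i$. Then $\zeta_{i,s}=\widehat P_s-P_sM_i$ has mean zero, and
\[
 T_{i,s}(M_i)=M_i+\zeta_{i,s}+(\widehat u_s-Q_sM_i),\qquad0\leq s\leq S .
\]
Lemma~\ref{lem:sampling}(a) and (c), together with \eqref{eq:residual}, give
\[
 \E\norm{\zeta_{i,s}-\zeta_{i,s-1}}_0^2\lesssim\frac{2^{t(k-s)}}m,\qquad
 \E\norm{\widehat u_s-Q_sM_i}_0^2\lesssim(s+1)^2a^2+\frac{2^{t(k-s)}}m\lesssim\frac{2^{t(k-s)}}m .
\]
The last step uses \eqref{eq:scales} and $k-s\geq l+s$. Since $l+S=k-S$, we also have $h_{i,S+1}(M_i)=Q_SM_i^{[k-S]}-\widehat u_S$. Consequently,
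\[
 \E\norm{h_{i,s}(M_i)}_0^2\lesssim2^{t(k-s)}/m,\qquad1\leq s\leq S+1 .
\]
For $s\geq S+2$, the first bound in \eqref{eq:residual} applies to $Q_S$ with $j=l+s-1>k-S$. Using $\beta>t/2$ to sum these terms, we obtain
\begin{equation}\label{eq:chain}
 \sum_{s=1}^{\bar s}2^{t(l+s)/2}\,\E\norm{h_{i,s}(M_i)}_0
 \lesssim(S+1)\frac{2^{t(k+l)/2}}{\sqrt m}+a2^{tk/2}\lesssim m^{1/2-\gamma}\log N .
\end{equation}
By Lemma~\ref{lem:linear}(b), the last fit differs from $M_i+\zeta_{i,S}$ by at most $C/N$ in $\norm\cdot_0$. Apply Lemma~\ref{lem:sampling}(a) to all $N/2$ first-half observations to get
\begin{equation}\label{eq:unbiased}
 \E\norm{\overline T(\bM)-\oM}_0^2\lesssim2^{tk}/N\lesssim n^{-1}m^{1-2\gamma}.
\end{equation}

\paragraph{Step 3: selection with the combined sample.}
Condition on $\nu_0$ and on all first halves. The increments are now fixed. The second halves satisfy the conditions of Lemma~\ref{lem:sampling}, with $\nu=\nu_1$, $r=r'=N/2$, and $\overline u=\oM$.

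Put $H_s=C2^{t(l+s)}\log N$ with $C$ large. The set $\{h_{i,s}(f):i\leq n,\ f\in\cG\}$ has at most $e^{H_s}$ elements. Apply Lemma~\ref{lem:sampling}(b) with $x=H_s$. With probability at least $1-1/N$,
\begin{equation}\label{eq:good}
 |\Lambda_{H_s}\{h_{i,s}(f)\}-\ip{h_{i,s}(f)}{\oM}_1|\leq C_0\norm{h_{i,s}(f)}_1\sqrt{H_s/N}\quad\text{for all }i,s,f .
\end{equation}
Define
\begin{align*}
 \operatorname{pen}(\bff)&=\frac{C_0}n\sum_{i}\sum_{s=1}^{\bar s}\norm{h_{i,s}(f_i)}_1\sqrt{H_s/N},\\
 \operatorname{crit}(\bff)&=\norm{\overline T(\bff)}_1^2-\frac2n\sum_{i}\sum_{s=1}^{\bar s}\Lambda_{H_s}\{h_{i,s}(f_i)\}+2\operatorname{pen}(\bff).
\end{align*}
The criterion is computed from the data and takes finitely many values. Let $\check\bff$ minimize it over $\cG^n$.

On the event \eqref{eq:good}, the criterion equals $\norm{\overline T(\bff)-\oM}_1^2$, plus a constant that does not depend on $\bff$, plus a term in $[0,4\operatorname{pen}(\bff)]$. Comparison with $\bff=\bM$ gives
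\[
 \norm{\overline T(\check\bff)-\oM}_1^2\leq\norm{\overline T(\bM)-\oM}_1^2+4\operatorname{pen}(\bM).
\]
By \eqref{eq:chain} and \eqref{eq:unbiased}, the right side has expectation at most
\begin{equation}\label{eq:insample}
 C\{n^{-1}m^{1-2\gamma}+n^{-1/2}m^{-\gamma}\log^{3/2}N\}.
\end{equation}

\paragraph{Step 4: passage to $P_X$.}
Choose $\check\mu\in\conv\cG$ to minimize the $\norm\cdot_1$-distance to $\overline T(\check\bff)$, up to $1/N$. It can be chosen measurably from a countable dense subset. Since $\oM\in\conv\cG$,
\[
 \norm{\check\mu-\oM}_1\leq2\norm{\overline T(\check\bff)-\oM}_1+1/N .
\]
Theorem 1 of \citet{srebro2010}, applied to the squared loss, gives the following statement. Let $\mathcal V$ be a uniformly bounded class whose Rademacher complexity on every set of $r$ points is at most $R_r$. For $r$ independent draws from $P_X$ with empirical measure $\nu$, with probability at least $1-\delta$,
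\[
 \norm v^2\leq2\norm v_\nu^2+C\{R_r^2\log^3r+r^{-1}\log(1/\delta)\}\qquad\text{for all }v\in\mathcal V .
\]
By Lemma~\ref{lem:linear}, the entropy of $\cG$ is $O(\varepsilon^{-t/\beta})$, and $t/\beta<2$. Dudley's bound shows that its Rademacher complexity is $O(r^{-1/2})$. Taking convex hulls does not change this complexity. We may therefore apply the statement to $\mathcal V=\conv\cG-\conv\cG$, with $r=N/2$ and $\delta=1/N$. The additive term is $O(N^{-1}\log^3N)$.

Both $\check\mu$ and $\oM$ take values in $I$, so the two exceptional events contribute $O(1/N)$. Since $N^{-1}\leq n^{-1/2}m^{-\gamma}$, the first bound of the theorem follows from \eqref{eq:insample}. The second follows from \eqref{eq:split}. \qed

\section{Minimax lower bounds}
We use the Assouad, Fano, and Varshamov--Gilbert lemmas as given in \citet[Chapter 2]{tsybakov2009}. Fix $0<a_0\leq1/4$ with $[\mu_\circ-a_0,\mu_\circ+a_0]\subset I$. Let $q_u$ be the response density with mean $u$. For $|y|,|y'|\leq a_0$,
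\begin{equation}\label{eq:chi}
 \int\frac{q_{\mu_\circ+y}\,q_{\mu_\circ+y'}}{q_{\mu_\circ}}=\chi(yy'),
\end{equation}
where $\chi(v)=1+4v$ in the Bernoulli case and $\chi(v)=e^v$ in the other two. On $[-a_0^2,a_0^2]$, the function $\chi$ is positive, increasing, and $4$-Lipschitz.

\subsection{A mixture submodel}
In the next submodel, each unit makes a hidden choice in each of $H$ cells. The choices are too weakly expressed to be identified from that unit alone.

\begin{lemma}\label{lem:assouad}
Let $H$ divide $D$, and let $0<a\leq a_0$ satisfy $ma^2\leq H$. Consider functions $\psi_{\alpha\kappa\nu}$ indexed by $1\leq\alpha\leq H$, $1\leq\kappa\leq\lceil\sqrt n\rceil$, and $1\leq\nu\leq D/H$. Suppose that:
\begin{enumerate}
\item[\textup{(i)}] $\norm{\psi_{\alpha\kappa\nu}}_\infty\leq1$ and $\norm{\psi_{\alpha\kappa\nu}}^2\leq1/D$;
\item[\textup{(ii)}] two of the functions have zero product if they differ in $\alpha$, or if they differ only in $\nu$;
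\item[\textup{(iii)}] $\norm{\sum w_{\alpha\kappa\nu}\psi_{\alpha\kappa\nu}}^2\geq c_1D^{-1}\sum w_{\alpha\kappa\nu}^2$ for all real coefficients;
\item[\textup{(iv)}] $\mathcal C$ contains $\mu_\circ+a\sum_{\alpha,\nu}w_{\alpha\nu}\psi_{\alpha\kappa_\alpha\nu}$ for all $(\kappa_\alpha)$ and all $w_{\alpha\nu}\in\{-1,0,1\}$.
\end{enumerate}
Then $\inf_{\widetilde\mu}\mathfrak R(\widetilde\mu,\mathcal C)\gtrsim c_1\min(a^2,a\sqrt{D/N})$.
\end{lemma}
\begin{proof}
Put $K=\lceil a\sqrt{N/D}\rceil$. Since $ma^2\leq D$, we have $K\leq\lceil\sqrt n\rceil$. For a sign array $\omega$ with $KD$ entries, define
\[
 g_{\alpha\kappa}=a\sum_\nu\omega_{\alpha\kappa\nu}\psi_{\alpha\kappa\nu}\quad(1\leq\kappa\leq K),\qquad g_{\alpha0}=0 .
\]
Let $M=\mu_\circ+\sum_\alpha g_{\alpha\kappa_\alpha}$. The $\kappa_\alpha$ are independent, equal to $0$ with probability $1/2$, and otherwise uniform on $\{1,\ldots,K\}$. The marginal mean is $\mu_\omega=\mu_\circ+(2K)^{-1}\sum_{\alpha,\kappa}g_{\alpha\kappa}$. By (iii),
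\begin{equation}\label{eq:sep}
 \norm{\mu_\omega-\mu_{\omega'}}^2\geq\frac{c_1a^2}{K^2D}\,d_{\rm Ham}(\omega,\omega'),
\end{equation}
where $d_{\rm Ham}$ is the Hamming distance.

Suppose $\omega$ and $\omega'$ differ only at $(\alpha,\kappa,\nu)$. We bound the Hellinger affinity between the two laws of one record. By joint concavity of the affinity, we may condition on the choices in the other cells. Let $P_*$ be the conditional law of the record when $\kappa_\alpha=0$. The two laws have $P_*$-densities $Z,Z'\geq1/2$, and
\[
 Z-Z'=(Z_\kappa-Z'_\kappa)/(2K),
\]
where $Z_\kappa$ and $Z_\kappa'$ are the densities given $\kappa_\alpha=\kappa$.

Write $g$ and $g'$ for the two versions of $g_{\alpha\kappa}$. By (ii), $g^2=g'^2$, and the other cells contribute nothing where $g\neq0$. Put $B=\int\chi(g^2)\,dx$ and $B'=\int\chi(gg')\,dx$. Then $B\leq1+4a^2/H\leq1+4/m$ and $0\leq B-B'\leq8a^2/D$. By \eqref{eq:chi},
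\[
 \int(Z_\kappa-Z'_\kappa)^2\,dP_*=2(B^m-B'^m)\leq16e^4ma^2/D .
\]
It follows that
\[
 \int(\sqrt Z-\sqrt{Z'})^2\,dP_*\leq\frac12\int(Z-Z')^2\,dP_*\leq\frac{2e^4ma^2}{K^2D}\leq\frac{2e^4}n .
\]
The affinity for one unit is thus at least $\max(1/2,1-e^4/n)$. For $n$ units it is at least $4^{-e^4}$.

By Assouad's lemma, every estimator of $\omega$ has worst-case expected Hamming error at least $cKD$. Decode $\widetilde\mu$ by a nearest $\mu_\omega$ and apply \eqref{eq:sep}. The risk is at least $cc_1a^2/K$, which proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
The term $n^{-1}$ comes from the random-intercept submodel of \citet{li2026}. Let $M$ equal one of the constants $\mu_\circ\pm a_0$, and compare the mixing probabilities $1/2\pm c/\sqrt n$. The Kullback--Leibler divergence is bounded even if $\bM$ is observed, while the two means differ by a multiple of $n^{-1/2}$. It remains to prove the other terms.

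\paragraph{Part (a).}
Put $d'=d-t$ and write $x=(y,z)\in[0,1]^t\times[0,1]^{d'}$. For a large constant $C_2\geq d'$ and a small constant $c_2$, set
\[
 J=\lceil(2\sqrt n)^{1/d'}\rceil,\qquad l=\lceil m^{1/(2\beta^2+t)}\rceil,\qquad k=8l\lceil C_2Jl^{\beta-1}\rceil,\qquad a=c_2k^{-\beta}.
\]
Then $k\asymp Jl^\beta$. Take $H=l^t$ and $D=(k/4)^t$. We have $ma^2\leq ml^{-2\beta^2}\leq H$.

Index the cells by $\alpha\in\{0,\ldots,l-1\}^t$. Call $(\alpha+[3/8,5/8]^t)/l$ the core of cell $\alpha$, and $(\alpha+[1/4,3/4]^t)/l$ its plateau. The core is a union of $D/H$ cubes $(\nu+[0,1]^t)/k$ with $\nu\in\mathbb Z^t$. Let $\psi_0$ be a nonzero smooth function with values in $[0,1]$ and support in $(0,1/8)$, and put $\psi(y)=\prod_r\psi_0(y_r)$. For these $\nu$ and for $\kappa\in\{0,\ldots,J-1\}^{d'}$, define
\[
 \psi_{\alpha\kappa\nu}(y,z)=\psi\{ky-\nu+(\kappa\cdot z)\mathbf e_t\},
\]
where $\mathbf e_t$ is the last coordinate vector of $\RR^t$. There are at least $\lceil\sqrt n\rceil$ values of $\kappa$. Since $0\leq\kappa\cdot z/k\leq1/(8l)$, each function vanishes unless $y$ lies in the plateau of its cell. Conditions (i) and (ii) follow.

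For (iv), let $\vartheta$ be smooth with values in $[0,1]$, supported in $(0,1)^t$, and equal to one on $[1/4,3/4]^t$. Put
\[
 v(y)=\sum_\alpha\vartheta(ly-\alpha)\,\kappa_\alpha/k,\qquad g(y)=\mu_\circ+a\sum_{\alpha,\nu}w_{\alpha\nu}\psi(ky-\nu).
\]
The H\"older norms of the coordinates of $v$ and of $g-\mu_\circ$ are at most $Cl^\beta J/k$ and $Cak^\beta$. Both are at most one for suitable $C_2$ and $c_2$. Hence $g[y+\{v(y)\cdot z\}\mathbf e_t]$ belongs to $\cG_d^\circ$. On the plateau of cell $\alpha$ we have $v=\kappa_\alpha/k$, so this function agrees with the one in (iv). Off the plateaus both equal $\mu_\circ$, because a shift of at most $1/(8l)$ cannot reach a core.

For (iii), terms with different $(\nu_1,\ldots,\nu_{t-1})$ have disjoint supports, so fix these indices and write $j=\nu_t$. All supports lie inside the unit cube in $y$, so we may integrate over $y\in\RR^t$. Up to a constant multiple of $k^{-t}$, the squared norm is
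\begin{multline*}
 \int_{[0,1]^{d'}}\int_\RR\Bigl|\sum_{\kappa,j}w_{\kappa j}\psi_0(u-j+\kappa\cdot z)\Bigr|^2du\,dz\\
 =\int_\RR|\widehat\psi_0(\xi)|^2\int_{[0,1]^{d'}}\Bigl|\sum_\kappa W_\kappa(\xi)e^{2\pi\mathrm i\xi\kappa\cdot z}\Bigr|^2dz\,d\xi,
\end{multline*}
by Plancherel's theorem, where $W_\kappa(\xi)=\sum_jw_{\kappa j}e^{-2\pi\mathrm ij\xi}$. Restrict to $\xi\in[1,2]$, where $|\widehat\psi_0(\xi)|\geq\cos(\pi/4)\int\psi_0$. Restrict also to $z\in[0,1/\xi]^{d'}$, where the exponentials are orthogonal. The inner integral is then at least $2^{-d'}\sum_\kappa|W_\kappa(\xi)|^2$. Integration over $\xi\in[1,2]$ gives at least $c\sum w_{\kappa j}^2$, which proves (iii).

Put $a_*=l^{-\beta^2}$ and $D_*=l^{\beta t}$. Lemma~\ref{lem:assouad} gives the lower bound
\[
 cJ^{-2\beta}\min\bigl(a_*^2,a_*\sqrt{D_*/N}\bigr),
\]
where $J^{-2\beta}\asymp n^{-\beta/d'}$ and $a_*\sqrt{D_*/N}\asymp n^{-1/2}m^{-\gamma}$. If the second entry of the minimum is the smaller, we are done. Otherwise $a_*\sqrt{D_*/N}\leq D_*/N\lesssim1/n$, because $\beta t<2\beta^2$. The random-intercept bound then suffices.

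\paragraph{Part (b).}
Let $\operatorname{saw}$ be the triangle wave of period one and range $[-1,1]$. Take
\[
 H=D=\lfloor s/(A\log N)\rfloor,\qquad a=a_0\sqrt{H/m}.
\]
Let $\psi_{\alpha\kappa1}(x)$ be $\operatorname{saw}(x_2+\kappa x_3)$ clipped at $\pm(1-|2Hx_1-2\alpha+1|)_+$.

Modulo one, the variables $X_2+\kappa X_3$ are uniform and pairwise independent. The functions $\psi_{\alpha\kappa1}$ are therefore orthogonal, with squared norm $c/H$ for a fixed $c\leq1$. This gives (i)--(iii).

On $[0,2^r]$, the triangle wave is obtained by rescaling and composing the tent map $2u_+-4(u-1/2)_+$ a total of $r+1$ times. Multiplication by $2H$ takes $O(\log H)$ layers. Each $\psi_{\alpha\kappa1}$ is thus a network with $O(\log N)$ layers and $O(\log N)$ parameters bounded by four. For large $A$, condition (iv) holds for $\cN_s$. Lemma~\ref{lem:assouad} gives the bound $cH/(m\sqrt n)$. \qed

\subsection{Proof of Theorem~\ref{thm:standard}}
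Fix a large integer $C_3$. We first construct $C_3n$ functions $\psi_\kappa$, bounded by one, with two properties:
\begin{itemize}
\item the variables $\psi_\kappa(X)$ are pairwise independent and share a fixed nondegenerate symmetric law;
\item $\mu_\circ\pm a\psi_\kappa\in\mathcal C$ whenever $a^2\leq c\epsilon_n$.
\end{itemize}
For $\cN_s$, take $\operatorname{saw}(x_2+\kappa x_3)$. For $\cG_d^\circ$, take $\cos\{2\pi(Jy_t+\kappa\cdot z)\}$ with $\kappa\in\{0,\ldots,J-1\}^{d'}$ and $J=\lceil(C_3n)^{1/d'}\rceil$. This has the form \eqref{eq:subclass} with $v=\kappa/J$, and amplitudes up to $cJ^{-\beta}$ are allowed.

\paragraph{Pooled estimators.}
We use a second-moment calculation for permutation mixtures; see \citet{han2024} for a general theory. Take $K=\lceil C_3\sqrt N\rceil\leq C_3n$ and $a^2=c\epsilon_n$. For $\omega\in\{\pm1\}^K$, let $M=\mu_\circ+a\omega_\kappa\psi_\kappa$ with $\kappa$ uniform on $K$ indices. The Varshamov--Gilbert lemma gives at least $2^{K/8}$ sign vectors whose marginal means have pairwise squared distance at least $ca^2/K$.

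A pooled estimator is a function of the sample in uniformly random order. Let $P_\omega$ be the law of this shuffled sample. Let $P_*$ be the law of a pair $(X,Y)$ with $X$ uniform and $Y$ independent of $X$, with density $\int q_{\mu_\circ+a\psi_\kappa(x)}\,dx$. This density does not depend on $\kappa$.

Let $Z_\kappa$ be the $P_*$-density of one observation from a unit of type $\kappa$. Pairwise independence and symmetry give
\[
 \int Z_\kappa Z_{\kappa'}\,dP_*=1+\rho\,1\{\kappa=\kappa'\},\qquad0\leq\rho\leq C .
\]
Condition on the types. Let $\kappa(j)$ be the type of observation $j\leq N$, and let $N_\kappa$ be the number of observations of type $\kappa$. With $\pi$ a uniform permutation, the density of the shuffled sample has second moment under $P_*^N$ equal to
\begin{align*}
 \E_\pi\prod_j\bigl[1+\rho\,1\{\kappa(\pi j)=\kappa(j)\}\bigr]
 &\leq\sum_{U\subset\{1,\ldots,N\}}\frac{(N-|U|)!}{N!}\prod_{j\in U}\rho N_{\kappa(j)}\\
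 &\leq\prod_j\Bigl(1+\frac{e\rho N_{\kappa(j)}}N\Bigr)\leq\exp\Bigl(\frac{e\rho}N\sum_\kappa N_\kappa^2\Bigr).
\end{align*}
Here we used $N!/(N-r)!\geq(N/e)^r$. The Kullback--Leibler divergence is at most the logarithm of this second moment. Averaging over the types and using convexity,
\[
 \operatorname{KL}(P_\omega,P_*^N)\leq\frac{e\rho}N\,\E\sum_\kappa N_\kappa^2\leq e\rho(m+N/K)\leq2e\rho\sqrt N,
\]
since $m\leq n$. For large $C_3$ this is a small multiple of $K$. Fano's inequality gives a risk of at least $ca^2/K\asymp\epsilon_n/\sqrt N$.

\paragraph{Presmoothing estimators.}
This is a change-of-expectation argument of the kind developed by \citet{derumigny2023}. Let $r=\mathfrak R(\widetilde\mu,\mathcal C)<\infty$. When $M$ equals a fixed $f\in\mathcal C$,
\[
 \norm{\E_fT-f}^2+n^{-1}\E_f\norm{T-\E_fT}^2\leq r .
\]
The functions $e_\kappa=\psi_\kappa/\norm{\psi_\kappa}$ are orthonormal, and there are at least $n$ of them. By Bessel's inequality, $\ip T{e_\kappa}$ has variance at most $r$ under $f=\mu_\circ$ for some $\kappa$.

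Take $f'=\mu_\circ+a\psi_\kappa$ with $a^2=c\epsilon_n/m$. By \eqref{eq:chi}, the likelihood ratio of one record under $f'$ and $\mu_\circ$ has second moment at most $(1+4a^2)^m\leq e^4$. By the Cauchy--Schwarz inequality, the two expectations of $\ip T{e_\kappa}$ differ by at most $e^2\sqrt r$. Each is within $\sqrt r$ of its target. Hence $a\norm{\psi_\kappa}\leq(2+e^2)\sqrt r$, which proves the bound. \qed

\section{Proof for inference}
\subsection{Proof of Theorem~\ref{thm:clt}}
In both cases, Corollary~\ref{cor:rates}(b) and Theorem~\ref{thm:sharp} give
\begin{equation}\label{eq:negligible}
 n\E\norm{\widetilde\mu-\oM}^2\to0,\qquad n^{-1}\sum_i\E\norm{\widehat f_i-M_i}^2\to0 .
\end{equation}
For the second limit in case (b), note that $p<2$ gives the bound $C\phi_m\log^3N$, and that $m\geq\sqrt n$ eventually. The first limit and the central limit theorem in a separable Hilbert space prove the expansion and the weak convergence.

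Put $G_n^\circ=n^{-1/2}\sum_i\xi_i(M_i-\mu_0)$. By \eqref{eq:negligible}, $\E\norm{\widehat\mu-\mu_0}^2\to0$ and $\E\norm{G_n^*-G_n^\circ}^2\to0$. Given $\bM$ and the data, $G_n^\circ$ is centered Gaussian with covariance
\[
 \frac1n\sum_i(M_i-\mu_0)\otimes(M_i-\mu_0).
\]
By the strong law of large numbers in the space of trace-class operators, this converges almost surely in trace norm to the covariance of $G$. The conditional law of $G_n^\circ$ therefore converges weakly to that of $G$, and the same holds in probability for $G_n^*$.

Since $\tau>0$, the distribution function of $\norm G$ is continuous and strictly increasing on $[0,\infty)$. Thus $\widehat z$ converges in probability to its $(1-\alpha)$-quantile. Slutsky's theorem gives the coverage statement. \qed

\end{document}
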